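\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{An Algebraic Dichotomy for Two-User Secret Key Agreement from a Class of Balanced Sources over Public Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the key agreement model of Salimi and Skoglund, two users each establish a key with a base station while eavesdropping on one another. We study this model over two noiseless public links of capacities $C_1$ and $C_2$. The source is balanced, which means that the base station's observation is independent of each user's observation taken alone. The key rates then satisfy $R_1\le C_2$ and $R_2\le C_1$, so a transmitted bit yields at most one key bit. We decide when this limit can be reached, assuming that the users' observations have a joint distribution of full rank and no nonconstant common function. If the source satisfies a nontrivial additive relation modulo a prime, linear codes reach the limit for all sufficiently small capacities. Otherwise every scheme, linear or not, has $R_1+R_2\le(1-c)(C_1+C_2)$, where $c>0$ depends only on the source. As a special case, the capacity region is found for additive sources over finite vector spaces. For some of these sources the inner bound of Salimi and Skoglund can be improved by an unbounded factor. For others it contains rate pairs that are not achievable.
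\end{abstract}

\section{Introduction}
\noindent Key agreement from correlated sources by public discussion goes back to \cite{AC} and \cite{Maurer}. In \cite{CN}, a helper and limits on the discussion rate were introduced. In \cite{KDW} and \cite{BPS}, a single transmitter uses a noisy wiretap channel in place of the public one. Several keys, each hidden from the other users, were studied with unlimited discussion in \cite{SSA,ZLLS,Zhou}. In \cite{SS}, Salimi and Skoglund posed the two-key problem over a generalized discrete memoryless multiple access channel (GDMMAC), and stated an inner bound in which the base station decodes a quantized version of each user's source. Linear codes have also been used for key agreement. In \cite{YN}, they attain the private key capacity of a binary source when the helper reveals its whole observation. In \cite{CKVZ}, they are shown to be optimal for one-shot perfect key agreement from finite linear sources.

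We ask how far the bound of \cite{SS} can be improved when the channel is a pair of noiseless public links. In that model each user is both the eavesdropper and the helper of the other, and its help is limited by the channel. To isolate this feature, we take the base station's source to be independent of each user's source. Then every bit of one user's key must be paid for by a bit on the \emph{other} user's link. We show that the linear coding idea of K\"orner and Marton \cite{KM} pays exactly this price, for small enough link capacities, if the source satisfies an additive relation. Our main result is the converse. If the users' sources have a joint distribution of full rank and no nonconstant common function, and there is no additive relation, then every scheme wastes a fixed fraction of the link capacity. The converse covers arbitrary stochastic encoders, and no algebraic structure is assumed on the source. We know of no earlier result that shows algebraic structure of the source to be necessary for attaining a key capacity bound. Along the way we find that Theorem~1 of \cite{SS} is not an inner bound as stated.

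The converse draws on several ideas from outside key agreement. Our additive relations are a form of the abelian embeddings of Bhangale, Khot and Minzer \cite{BKM}, surveyed in \cite{Minzer}. They also pass to a permutation group and use the dimensions of its representations, in order to study correlations of constant size; here the relevant events are exponentially rare. The eigenvalue multiplicity argument is that of quasirandom groups \cite{Gowers}, and it was combined with hypercontractivity in \cite{EKLM}. Extending uniformity one block at a time follows \cite{GV,DV}. Hypercontractivity was used in a different converse for key agreement in \cite{LCV}, and the comparison with an erasure channel at a fixed input distribution is in the spirit of \cite{Nair}.

Section II defines the model and Section III states the results. Section IV treats additive sources and compares their capacity region with \cite{SS}. Section V gives two sources that have equal entropies and different capacity regions, and Section VI concludes. The proofs are in the Appendices. Random variables are written in upper case, $S^N$ is a sequence of length $N$, and $S_J$ is its restriction to an index set $J$. Logarithms are to base 2.

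\section{Preliminaries}
\noindent Users 1 and 2 and the base station (user 3) observe
\[
A=S_1^N,\qquad B=S_2^N,\qquad Z=S_3^N,
\]
respectively. These are drawn i.i.d.\ from a distribution $P$ on finite alphabets $\mathcal S_1\times\mathcal S_2\times\mathcal S_3$, in which every letter of each alphabet has positive probability. The GDMMAC is
\[
Y_1=Y_2=Y_3=(X_1,X_2).
\]
From its own sequence and private randomness, user $i$ produces a key $K_i$ and a transmission $M_i$, which everyone sees. We let $M_i$ take at most $2^{NC_i}$ values. For $C_i=\log|\mathcal X_i|$ this is exactly an instance of the model of \cite{SS}. We allow all $C_i\ge0$, which covers any ratio of channel uses to source symbols. As usual, the key alphabets have size $2^{O(N)}$. User 3 forms estimates $(\hat K_1,\hat K_2)$ from $(Z,M_1,M_2)$.

\begin{defi}
A pair $(R_1,R_2)$ of nonnegative rates is achievable if there is a sequence of schemes with
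\begin{gather}
\Pr\{(\hat K_1,\hat K_2)\ne(K_1,K_2)\}\to0,\label{rel}\\
I(K_1;B,M_1,M_2)=o(N),\qquad I(K_2;A,M_1,M_2)=o(N),\label{sec}\\
H(K_i)\ge NR_i-o(N),\quad i=1,2.\label{rate}
\end{gather}
The achievable pairs form the secret key capacity region, which is a closed set.
\end{defi}

\begin{defi}
The source is \emph{balanced} if $I(S_1;S_3)=I(S_2;S_3)=0$. A pair of random variables is \emph{indecomposable} if no nonconstant function of the first is almost surely a function of the second. The source is \emph{nondegenerate} if $(S_1,S_2)$ is indecomposable and the matrix $P_{S_1S_2}$ has rank $\min\{|\mathcal S_1|,|\mathcal S_2|\}$.
\end{defi}

\begin{defi}
An \emph{additive relation} consists of maps $\alpha,\beta,\sigma$ from $\mathcal S_1,\mathcal S_2,\mathcal S_3$, respectively, into a finite vector space over a prime field $\mathbb F_p$, such that $\sigma$ is not constant and
\[
\beta(S_2)=\alpha(S_1)+\sigma(S_3)\quad\text{almost surely.}
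\]
\end{defi}

\section{Main Results}
\noindent We begin with an outer bound and a linear scheme.

\begin{theorem}\label{th1}
For a balanced source, every achievable pair satisfies
\begin{equation}\label{outer}
R_1\le C_2,\qquad R_2\le C_1,\qquad R_1+R_2\le I(S_1,S_2;S_3).
\end{equation}
If the source also has an additive relation $(\alpha,\beta,\sigma)$, then all nonnegative pairs with
\begin{equation}\label{inner}
R_1\le C_2,\qquad R_2\le C_1,\qquad R_1+R_2\le H(\sigma(S_3))
\end{equation}
are achievable.
\end{theorem}

Appendix I contains the proof. In the scheme, the key of user 1 is a linear hash of $\alpha(A)$. User 2 publishes the same hash of $\beta(B)$, and user 3 subtracts the hash of $\sigma(Z)$. A second hash serves the other key. The next theorem shows that, for nondegenerate sources, nothing can replace the additive relation.

\begin{theorem}\label{th2}
Let the source be balanced and nondegenerate.
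\begin{enumerate}
\item[(a)] If it has an additive relation $(\alpha,\beta,\sigma)$, the secret key capacity region is the rectangle $[0,C_2]\times[0,C_1]$ whenever $C_1+C_2\le H(\sigma(S_3))$.
\item[(b)] If it has none, there is $c>0$, depending only on the source, such that for all $C_1,C_2\ge0$ every achievable pair satisfies
\[
R_1+R_2\le(1-c)(C_1+C_2).
\]
\end{enumerate}
\end{theorem}

In Appendix II, part (b) is deduced from the following information inequality.

\begin{pro}\label{pro1}
Let the source be balanced with no additive relation. Suppose that $(S_1,S_2)$ is indecomposable and that $P_{S_1S_2}$ has rank $|\mathcal S_1|$. Then there is a constant $\kappa$ with the following property. For every $N$, and all finite-valued $U$ and $V$ generated from $A$ and from $B$, respectively, with independent randomness,
\begin{equation}\label{key}
H(U)\le\kappa\,\bigl[H(U|V,Z)+H(V|U,Z)+I(U;B)+1\bigr].
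\end{equation}
\end{pro}

The proof is in Appendix III, and we outline the argument here. In a scheme with $R_1+R_2$ close to $C_1+C_2$, the variables $U=(K_1,M_1)$ and $V=(K_2,M_2)$ nearly determine each other given $Z$, and $U$ is nearly independent of $B$. We pass repeatedly from $A$ to $B$ under one value of $Z$ and back under another. This shows that $U$ is nearly a partition preserved by a permutation group $\Gamma$ acting separately on each coordinate. Near independence from $B$ implies that a sparse random set of coordinates of $A$ says little about $U$. Without an additive relation, all nontrivial representations of $\Gamma$ that occur have dimension at least two. This lets us enlarge the set of coordinates while it still says little about $U$. After a bounded number of enlargements the set contains all coordinates, so $H(U)$ is small.

\section{Special Case}
\noindent Let $S_1$ be uniform on a finite vector space, let $S_3$ be independent of $S_1$ with any nonconstant distribution on that space, and put $S_2=S_1+S_3$. The source is balanced, and \eqref{outer} and \eqref{inner} coincide. Hence, for all $C_1$ and $C_2$, the secret key capacity region is
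\begin{equation}\label{cap}
0\le R_1\le C_2,\qquad 0\le R_2\le C_1,\qquad R_1+R_2\le H(S_3).
\end{equation}

We compare \eqref{cap} with \cite[Theorem 1]{SS}. On public links the channel secrecy terms of that theorem vanish, and its constraints are weakest for uniform inputs. What remains is the closed convex hull of the positive pairs with
\begin{align}
R_i&\le[I(U_i;S_3|U_j)-I(U_i;S_j|U_j)]^+,\qquad\{i,j\}=\{1,2\},\label{ss1}\\
R_1+R_2&\le[I(U_1;S_1|S_2)+I(U_2;S_2|S_1)-\rho]^+,\label{ss2}
\end{align}
where $U_i$ is generated from $S_i$ and
\begin{equation}\label{ss3}
I(U_i;S_i|U_j,S_3)\le C_i,\qquad \rho:=I(U_1,U_2;S_1,S_2|S_3)\le C_1+C_2 .
\end{equation}
In \eqref{ss2} we rewrote the sum bound using $\rho=I(U_1;S_1)+I(U_2;S_2)-I(U_1;U_2)-I(U_1,U_2;S_3)$.

\emph{The region can be too small by an unbounded factor.} Take the space $\mathbb F_2$ and write $h=H(S_3)$. The entropy of a bit after the addition of $S_3$ is a convex function of its entropy before \cite{WZ}, with values $h$ at $0$ and $1$ at $1$. Bounding this function by its chord gives $I(U_i;S_j)\ge(1-h)I(U_i;S_i)$. Therefore
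\[
I(U_i;S_i|S_j)\le h\,I(U_i;S_i)=h\,I(U_i;S_i|S_3)\le h\rho .
\]
For $0<h\le1/2$ the right side of \eqref{ss2} is zero, so the region contains no positive rate for any link capacities.

The loss is not due to \eqref{ss2} alone. The right side of \eqref{ss1} is at most $I(U_i;S_i|S_j)$. Thus, even with \eqref{ss2} deleted, the region has $R_1+R_2\le2h(C_1+C_2)$. For $0<C_1+C_2\le h$, the sum capacity is $C_1+C_2$ by \eqref{cap}. It is larger by a factor of at least $1/(2h)$, which is unbounded as $h\to0$.

\emph{The region can contain pairs that are not achievable.} Let $S_3$ be uniform on $\mathbb F_2^k$ with $k\ge2$, and let $C_1=k-1$ and $C_2=1$. For $U_i=S_i$ we have $I(U_i;S_i|U_j,S_3)=0$ and $\rho=k$, so \eqref{ss3} holds. All the bounds in \eqref{ss1} and \eqref{ss2} equal $k$, and the region contains $(k,0)$. By \eqref{cap}, however, $R_1\le1$. Hence \cite[Theorem 1]{SS} is false as stated.

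The gap in its proof is the definition of the mappings $f_1$ and $f_2$ in \cite[Appendix I]{SS}. The constraints \eqref{ss3} ensure that \emph{some} pair of binning rates fits the channel, but the key rates dictate a particular pair. At $(k,0)$, user 2 would have to send a bin index of rate $k$ over a link of capacity 1.

\section{A Latin Square Example}
\noindent Consider two Latin squares, with rows and columns indexed by $0,\dots,4$:
\[
L=\begin{pmatrix}0&1&2&3&4\\1&2&3&4&0\\2&3&4&0&1\\3&4&0&1&2\\4&0&1&2&3\end{pmatrix},\qquad
L'=\begin{pmatrix}0&1&2&3&4\\1&0&3&4&2\\2&3&4&0&1\\3&4&1&2&0\\4&2&0&1&3\end{pmatrix}.
\]
Let $S_1$ be uniform. Let $S_3$ be independent of $S_1$, with full support and $\Pr\{S_3=0\}>1/2$. Let $S_2$ be the entry in row $S_3$ and column $S_1$. Both sources are balanced. Both are nondegenerate, since $P_{S_2|S_1}$ is positive and strictly diagonally dominant. Every subset of $\{S_1,S_2,S_3\}$ has the same entropy in the two sources.

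The square $L$ is addition modulo 5, so its capacity region is \eqref{cap}. The square $L'$ has no additive relation. Indeed, in any relation row 0 gives $\beta=\alpha+\sigma(0)$, so the permutation in row $z$ increases $\alpha$ by the constant $s_z=\sigma(z)-\sigma(0)$. Row 1 is the permutation $(0\,1)(2\,3\,4)$. Thus $2s_1=3s_1=0$, which gives $s_1=0$, $\alpha(0)=\alpha(1)$ and $\alpha(2)=\alpha(3)=\alpha(4)$. Row 2 maps 2 to 4, so $s_2=0$. It also maps 0 to 2, so $\alpha$ is constant, and then so is $\sigma$.

By Theorem \ref{th2}, for $0<C_1+C_2\le H(S_3)$ the sum capacity is $C_1+C_2$ for $L$ and at most $(1-c)(C_1+C_2)$ for $L'$. In particular, no bound that depends on the source only through its joint entropies, such as the outer bound of \cite{SS}, can be tight for both.

The same construction applies to the multiplication table of any finite group, with the identity in the role of 0. There $z\mapsto s_z$ must be a homomorphism, and every nontrivial homomorphism to $\mathbb F_p$ gives a relation. So case (b) holds exactly when the group equals its commutator subgroup.

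The rank assumption in Theorem \ref{th2} cannot be dropped. Take $L'$ with $S_3$ uniform, so that $S_1$ and $S_2$ are independent. Each user can reveal its source on one of two disjoint sets of positions and keep its source on the other set as its key. This achieves $(C_2,C_1)$ whenever $C_1+C_2\le\log5$, although there is no additive relation.

\section{Conclusion}
\noindent For balanced nondegenerate sources and noiseless public links, one key bit per transmitted bit is attainable at some nonzero link capacities if and only if the source has an additive relation. Without one, a fixed fraction is lost at all capacities. For additive sources over finite vector spaces, the capacity region was found, and it shows that the region of \cite[Theorem 1]{SS} can be both far too small and too large. The constant $c$ given by our proof is very small, and the exact capacity region in case (b) is not determined. Sources of deficient rank and noisy multiple access channels also remain open.

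\section*{Appendix I}
\subsection*{Proof of Theorem \ref{th1}}
\noindent \emph{Outer bound.} Take a sequence of schemes achieving $(R_1,R_2)$. Put $U=(K_1,M_1)$, $V=(K_2,M_2)$ and $M=(M_1,M_2)$. We write $a\lesssim b$ for $a\le b+o(N)$.

Given $(B,M_2)$, the key $K_2$ is independent of $U$. So \eqref{sec} gives $I(K_1;B,M,K_2)=o(N)$, and likewise $I(K_2;A,M,K_1)=o(N)$. With \eqref{rate} and the chain rule, it follows that
\begin{equation}\label{a1}
H(M_1)+NR_1\lesssim H(U),\qquad H(M_2)+NR_2\lesssim H(V),\qquad I(U;V)\lesssim I(M_1;M_2).
\end{equation}
Next,
\[
H(V|U,Z)\overset{(a)}{=}H(U,V|Z)-H(U)\overset{(b)}{\lesssim}H(M_1,M_2)-H(M_1)-NR_1,
\]
where (a) holds because balance makes $U$ independent of $Z$, and (b) uses Fano's inequality with \eqref{rel}, and \eqref{a1}. Rearranging, and then exchanging the users, we get
\begin{align}
H(V|U,Z)+I(M_1;M_2)+NR_1&\lesssim H(M_2)\le NC_2,\label{a2}\\
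H(U|V,Z)+I(M_1;M_2)+NR_2&\lesssim H(M_1)\le NC_1.\label{a3}
\end{align}
These give $R_1\le C_2$ and $R_2\le C_1$. Finally, secrecy and Fano's inequality give
\[
N(R_1+R_2)\lesssim H(K_1,K_2|M)\lesssim I(K_1,K_2;Z|M)\le I(A,B;Z)=NI(S_1,S_2;S_3).
\]

\emph{Achievability.} Since the capacity region is closed, we may assume that the last inequality in \eqref{inner} is strict. Apply $\alpha,\beta,\sigma$ letter by letter, and let $n_i=\lfloor NR_i/\log p\rfloor$. Uniformly random linear maps are a universal hash family. By privacy amplification \cite{BBCM}, there is a linear map $\phi=(\phi_1,\phi_2)$ into $\mathbb F_p^{n_1}\times\mathbb F_p^{n_2}$ with
\[
H(\phi(\sigma(Z)))\ge(n_1+n_2)\log p-o(N).
\]
Set
\[
K_1=\phi_1(\alpha(A)),\quad M_1=\phi_2(\alpha(A)),\qquad K_2=\phi_2(\beta(B)),\quad M_2=\phi_1(\beta(B)).
\]
The transmissions fit the links because $R_2\le C_1$ and $R_1\le C_2$. User 3 computes $K_1=M_2-\phi_1(\sigma(Z))$ and $K_2=M_1+\phi_2(\sigma(Z))$ without error.

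We have $(K_1,M_1)=\phi(\beta(B))-\phi(\sigma(Z))$, and $Z$ is independent of $B$. Hence $H(K_1,M_1|B)\ge(n_1+n_2)\log p-o(N)$. As $M_2$ is a function of $B$, we obtain $H(K_1|B,M_1,M_2)\ge n_1\log p-o(N)$. This proves \eqref{sec} and \eqref{rate} for $K_1$, and the argument for $K_2$ is symmetric. \hfill$\blacksquare$

\section*{Appendix II}
\subsection*{Proof of Theorem \ref{th2}}
\noindent Part (a) is contained in Theorem \ref{th1}. For part (b), the hypotheses are symmetric in the two users, so we may assume that $P_{S_1S_2}$ has rank $|\mathcal S_1|$. Keep the notation of the outer bound in Appendix I, and put $\Delta=C_1+C_2-R_1-R_2$. Adding \eqref{a2} and \eqref{a3} gives
\begin{equation}\label{b1}
H(U|V,Z)+H(V|U,Z)+2I(M_1;M_2)\lesssim N\Delta .
\end{equation}
Moreover,
\[
I(U;B)\le I(U;V)+I(U,Z;B|V)\overset{(a)}{\le}I(U;V)+H(U|V,Z)\overset{(b)}{\lesssim}N\Delta,
\]
where (a) holds because $Z$ is independent of $(B,V)$, and (b) follows from \eqref{a1} and \eqref{b1}. By \eqref{a1} and \eqref{a3}, $N(R_1+R_2)\lesssim H(U)$. Dividing \eqref{key} by $N$ and letting $N\to\infty$ now gives $R_1+R_2\le2\kappa\Delta$. This is the claim with $c=1/(2\kappa+1)$. \hfill$\blacksquare$

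\section*{Appendix III}
\subsection*{Proof of Proposition \ref{pro1}}
\noindent Two known facts are used.

\emph{(F1) Strong data processing} \cite{AG}, see also \cite{AGKN}. For any finite family of indecomposable distributions on finite alphabets there is $\eta<1$ with the following property. If the pairs $(S_i,O_i)$, $i\le N$, are independent with distributions in the family, and $Q-S^N-O^N$ is a Markov chain, then $I(Q;O^N)\le\eta I(Q;S^N)$.

\emph{(F2) Hypercontractivity} \cite[Chapter 10]{OD}. Let $\Omega$ and $J$ be finite sets, and take inner products and norms on $\Omega^J$ under the uniform distribution. Let $\mathcal H$ be the space of functions on $\Omega$ with mean zero. For $T\subseteq J$, let $\mathcal H_T$ be the tensor product of $\mathcal H$ in the coordinates of $T$ and the constants in the other coordinates. Every real function $g$ on $\Omega^J$ is an orthogonal sum of components $g_T\in\mathcal H_T$. For each $\theta\in(0,1)$ there is $r\in(1,2)$, depending only on $\theta$ and $|\Omega|$, such that
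\[
\sum_{T\subseteq J}\theta^{|T|}\|g_T\|_2^2\le\|g\|_r^2 .
\]

Throughout, $\delta=H(U|V,Z)+H(V|U,Z)$, and all constants depend only on the source.

\subsection*{Step 1: A permutation group}
\noindent For $z,z'\in\mathcal S_3$, the \emph{move} $(z,z')$ takes a letter $a\in\mathcal S_1$, draws $b$ from $P(b|a,z)$, and then draws $a'$ from $P(a'|b,z')$. If $a$ has distribution $P_{S_1}$, then by balance $(a,a')$ has distribution
\begin{equation}\label{move}
\sum_b\frac{P(a,b|z)\,P(a',b|z')}{P_{S_2}(b)} .
\end{equation}
So a move preserves $P_{S_1}$, and its time reversal is the move $(z',z)$.

A \emph{word} $\omega$ is a finite sequence of moves. Let $S\sim P_{S_1}$, and let $S^\omega$ be the result of applying $\omega$ to $S$. Call a function $g$ on $\mathcal S_1$ \emph{persistent} if $H(g(S)|S^\omega)=0$ for every word $\omega$. A tuple of persistent functions is persistent. Hence there is a persistent surjection $\xi:\mathcal S_1\to\Omega$ through which every persistent function factors.

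\begin{lemma}\label{l1}
For each move $s=(z,z')$ there is a permutation $\gamma_s$ of $\Omega$ with $\xi(S^s)=\gamma_s\xi(S)$ almost surely. These satisfy $\gamma_{(z,z)}=\mathrm{id}$ and $\gamma_{(z',z)}=\gamma_{(z,z')}^{-1}$. The group $\Gamma$ that they generate is transitive, and $\xi(S)$ is uniform. Over $\mathbb C$, the space $\mathcal H$ has no one-dimensional $\Gamma$-invariant subspace.
\end{lemma}

\begin{IEEEproof}
By persistence, $\xi(S)=g(S^s)$ for some function $g$. For any word $\omega$, the variable $g(S^s)=\xi(S)$ is a function of $S^{s\omega}$, and $(S^s,S^{s\omega})$ is distributed as $(S,S^\omega)$. So $g$ is persistent and factors through $\xi$. Thus $\xi(S)$ is a function of $\xi(S^s)$. These two variables have the same distribution, of full support on $\Omega$, so that function is a permutation preserving the distribution. Let $\gamma_s$ be its inverse. The move $(z,z)$ fixes each letter with positive probability, which gives $\gamma_{(z,z)}=\mathrm{id}$. Time reversal gives the formula for inverses.

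By \eqref{move},
\begin{equation}\label{link}
P(a,b,z)>0\ \text{ and }\ P(a',b,z')>0\quad\Longrightarrow\quad\xi(a')=\gamma_{(z,z')}\xi(a).
\end{equation}
So the $\Gamma$-orbit of $\xi(S_1)$ is a function of $S_2$, and by indecomposability it is constant. Hence $\Gamma$ is transitive, and the invariant distribution of $\xi(S)$ is uniform.

Suppose that $0\ne\chi\in\mathcal H$ satisfies $\chi\circ\gamma=\psi(\gamma)\chi$ for all $\gamma\in\Gamma$. Then $\psi$ is a homomorphism to $\mathbb C^*$. By transitivity we can scale $\chi$ so that its range is the finite cyclic group $\psi(\Gamma)$. This group is nontrivial because $\chi$ has mean zero. Let $\lambda$ be a homomorphism from $\psi(\Gamma)$ onto the additive group of some $\mathbb F_p$. Then $\alpha=\lambda\circ\chi\circ\xi$ is not constant.

Fix $z_0\in\mathcal S_3$. By balance, for each $b$ there is $a_b$ with $P(a_b,b,z_0)>0$. Put $\beta(b)=\alpha(a_b)$ and $\sigma(z)=\lambda(\psi(\gamma_{(z,z_0)}))$. By \eqref{link}, $\beta(S_2)=\alpha(S_1)+\sigma(S_3)$ almost surely. If $\sigma$ were constant, $\alpha(S_1)$ would be a function of $S_2$, contrary to indecomposability. So we have an additive relation, which is a contradiction.
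\end{IEEEproof}

\subsection*{Step 2: Approximate invariance of $U$}
\noindent Let $W=(\xi(A_1),\dots,\xi(A_N))$. It is uniform on $\Omega^N$, on which $\Gamma^N$ acts coordinatewise.

\begin{lemma}\label{l2}
There is a constant $\kappa_1$ such that:
\begin{enumerate}
\item[(i)] $H(U|W)\le\kappa_1\delta$;
\item[(ii)] for every $\gamma\in\Gamma^N$ there is a variable $U'$, jointly distributed with $(W,U)$, such that $(\gamma W,U')$ is distributed as $(W,U)$ and $H(U'|U)\le\kappa_1\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $\mathbf z\in\mathcal S_3^N$, put $e(\mathbf z)=H(U|V,Z=\mathbf z)+H(V|U,Z=\mathbf z)$, so that $\E e(Z)=\delta$. Starting from $(A,U)$, apply the moves $(z_i,z_i')$ coordinatewise. Generate $\tilde V$ from the intermediate sequence in $\mathcal S_2^N$, and $\tilde U$ from the final sequence $\tilde A$, using the channels that define $V$ and $U$ with fresh randomness.

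By balance, $(\tilde A,\tilde U)$ is distributed as $(A,U)$. Also, $(U,\tilde V)$ and $(\tilde U,\tilde V)$ are distributed as $(U,V)$ given $Z=\mathbf z$ and given $Z=\mathbf z'$, respectively. Passing through $\tilde V$, we see that $H(\tilde U|U)$ and $H(U|\tilde U)$ are both at most $e(\mathbf z)+e(\mathbf z')$.

Now let $\boldsymbol\omega=(\omega_1,\dots,\omega_N)$ consist of independent random words of length $k$, independent of $(A,U)$. Suppose that each of the $2k$ letters of each word has distribution $P_{S_3}$; letters within a word may be dependent. Apply $\omega_i$ to coordinate $i$, and let $(A^*,U^*)$ be the result of the $k$ rounds. Each of the $2k$ letter sequences is distributed as $Z$. Summing the previous bound over the rounds and averaging over $\boldsymbol\omega$ gives
\begin{equation}\label{walk}
H(U^*|U,\boldsymbol\omega)\le2k\delta,\qquad H(U|U^*,\boldsymbol\omega)\le2k\delta .
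\end{equation}

(i) If $H(g(S)|S^\omega)>0$, the same holds for every extension of $\omega$, by data processing. As $\mathcal S_1$ has finitely many partitions, there is $k\ge1$ such that the words of length $k$ suffice to test persistence. Use this $k$, take all letters independent, and put $O_i=(\omega_i,A_i^*)$. Every word of length $k$ has positive probability. So a function of $A_i$ is determined by $O_i$ exactly when it factors through $\xi$.

Consequently $W$ is a function of $O^N$, and given $W$ the pairs $(A_i,O_i)$ are independent and indecomposable. By (F1), $I(U;O^N|W)\le\eta I(U;A|W)\le\eta H(U|W)$. Therefore
\[
(1-\eta)H(U|W)\le H(U|O^N)\le H(U|U^*,\boldsymbol\omega)\le2k\delta .
\]

(ii) We claim that there is $k$ such that every element of $\Gamma$ is, with probability one, the permutation induced by a random word of length $k$ whose letters each have distribution $P_{S_3}$. Let $d=|\Gamma|$, and take an integer $n\ge\max\{d,\,1/\min_zP_{S_3}(z)\}$.

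For $z\ne z'$, build a word of length $n$ as follows. With probability $1-1/d$, put $(z,z')$ in one uniformly chosen position. With probability $1/d$, put $(z',z)$ in a uniformly chosen set of $d-1$ positions. A given position then holds each of these two moves with the same probability $t=(d-1)/(dn)<1/n$. Fill the other positions with moves $(y,y)$, where $y$ has distribution
\[
\frac{P_{S_3}(y)-t\,\mathbf 1\{y\in\{z,z'\}\}}{1-2t}.
\]
Every letter now has distribution $P_{S_3}$. The word induces either $\gamma_{(z,z')}$ or $\gamma_{(z,z')}^{-(d-1)}$, and these are equal because $\gamma_{(z,z')}^d=\mathrm{id}$. The identity is induced by $n$ moves $(y,y)$ with $y\sim P_{S_3}$. Every element of $\Gamma$ is a product of at most $d$ generators, so the claim holds with $k=dn$.

Given $\gamma\in\Gamma^N$, use such a word for $\gamma_i$ in coordinate $i$. For every realization of $\boldsymbol\omega$, the image of $A^*$ under $\xi$ is $\gamma W$, and $(A^*,U^*)$ is distributed as $(A,U)$. By \eqref{walk}, some realization has $H(U^*|U)\le2k\delta$. Fix it and take $U'=U^*$.
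\end{IEEEproof}

If $|\Omega|=1$, part (i) already proves \eqref{key}. From now on let $q=|\Omega|\ge2$ and $m=\lceil2\log q\rceil$, and let $r\in(1,2)$ be given by (F2) for $\theta=2^{-1/2}$.

\subsection*{Step 3: A mixing inequality}
\begin{lemma}\label{l3}
Let $D_1,\dots,D_m$ be disjoint subsets of $J$. Let $f\ge0$ be a function on $\Omega^J$ whose conditional expectations under the uniform distribution satisfy $\E[f\,|\,w_{J\setminus D_j}]\le1$ for all $j$. Then, for $\gamma$ uniform on $\Gamma^J$ and every real function $g$,
\[
\E_\gamma\langle g,f\circ\gamma\rangle^2\le\|g\|_r^2 .
\]
\end{lemma}

\begin{IEEEproof}
Each $\mathcal H_T$ is $\Gamma^J$-invariant, so $\langle g,f\circ\gamma\rangle=\sum_T\langle g_T,f_T\circ\gamma\rangle$. If $i\in T\setminus T'$, the term for $T'$ does not depend on $\gamma_i$, while the term for $T$ averages to zero over $\gamma_i$ by transitivity. Thus the cross terms vanish, and
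\[
\E_\gamma\langle g,f\circ\gamma\rangle^2=\sum_T\langle g_T,\Phi_Tg_T\rangle,\qquad\text{where }\ \Phi_Tv=\E_\gamma\bigl[\langle v,f_T\circ\gamma\rangle\,f_T\circ\gamma\bigr].
\]
The operator $\Phi_T$ on $\mathcal H_T$ is positive semidefinite, commutes with $\Gamma^J$, and has trace $\|f_T\|_2^2$. Over $\mathbb C$, each irreducible constituent of $\mathcal H_T$ is isomorphic to a tensor product of $|T|$ irreducible constituents of $\mathcal H$. By Lemma \ref{l1} it has dimension at least $2^{|T|}$. Every eigenvalue of $\Phi_T$ therefore has multiplicity at least $2^{|T|}$, and so is at most $2^{-|T|}\|f_T\|_2^2$.

Choose $j$ with $|T\cap D_j|\le|T|/m$. Since $f\ge0$,
\[
\E[f\,|\,w_T]\le q^{|T\cap D_j|}\,\E[f\,|\,w_{T\setminus D_j}]\le q^{|T|/m}\le2^{|T|/2}.
\]
As $\E f\le1$, we get $\|f_T\|_2^2\le\|\E[f\,|\,w_T]\|_2^2\le2^{|T|/2}$. Hence $\langle g_T,\Phi_Tg_T\rangle\le2^{-|T|/2}\|g_T\|_2^2$, and (F2) completes the proof.
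\end{IEEEproof}

\subsection*{Step 4: Enlarging a set of coordinates}
\noindent For $J\subseteq\{1,\dots,N\}$, write $I_J=I(U;W_J)$.

\begin{lemma}\label{l4}
If $D_1,\dots,D_m$ are disjoint subsets of $J$, then
\[
\Bigl(\frac2r-1\Bigr)I_J\le4\kappa_1\delta+2\Sigma,\qquad\text{where }\ \Sigma=\sum_{j=1}^m\bigl(I_{J\setminus D_j}+1\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $\varphi_u$ be the density of $W_J$ given $U=u$ with respect to the uniform distribution, and let $\varphi_{u,j}=\E[\varphi_u\,|\,w_{J\setminus D_j}]$. Put
\[
g_u=\varphi_u^{1/r},\qquad f_u=\frac{\varphi_u}{\max\{1,\varphi_{u,1},\dots,\varphi_{u,m}\}} .
\]
Then $\|g_u\|_r=1$, and each $f_u$ satisfies the hypothesis of Lemma \ref{l3}. By averaging that lemma over $u$ and $u'$, we find $\gamma\in\Gamma^J$ with
\begin{equation}\label{upper}
\sum_{u,u'}P_U(u)P_U(u')\,\langle g_u,f_{u'}\circ\gamma\rangle^2\le1 .
\end{equation}
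Since $x\log(1/x)\le1$ on $[0,1]$, we have $\E[\log^+\varphi_{U,j}(W_J)]\le I_{J\setminus D_j}+1$. It follows that
\begin{equation}\label{logs}
\E\log g_U(W_J)=I_J/r,\qquad\E\log f_U(W_J)\ge I_J-\Sigma .
\end{equation}

Extend $\gamma$ to $\bar\gamma\in\Gamma^N$ by choosing the coordinates outside $J$ uniformly, independently of each other and of $(W,U)$. Given $\bar\gamma$, let $U'$ be as in Lemma \ref{l2}(ii), and put $W'=\bar\gamma W$. Then $(W',U')$ is distributed as $(W,U)$, and $W'_J=\gamma W_J$. By transitivity, the coordinates of $W'$ outside $J$ are uniform given $W$, so $I(W;W'|W_J)=0$. Lemma \ref{l2} now gives
\begin{align}
I(U;U')&\le I_J+I(W,U;W',U'|W_J)\le I_J+H(U|W)+H(U'|W')\le I_J+2\kappa_1\delta,\label{c1}\\
I(W_J;U,U')&\le I_J+I(W_J;U',\bar\gamma|U)\le I_J+H(U'|U,\bar\gamma)\le I_J+\kappa_1\delta.\label{c2}
\end{align}

We twice use the consequence $\log\E_\mu F\ge\E_\nu\log F-D(\nu\|\mu)$ of Jensen's inequality. First apply it to the sum in \eqref{upper}, with $\nu$ the distribution of $(U,U')$. Then apply it to each inner product, with $\nu$ the distribution of $W_J$ given $(U,U')=(u,u')$. This yields
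\begin{align*}
0&\ge-I(U;U')+2\bigl[\E\log g_U(W_J)+\E\log f_{U'}(W'_J)-I(W_J;U,U')\bigr]\\
&\overset{(a)}{\ge}-(I_J+2\kappa_1\delta)+2\bigl[I_J/r-\Sigma-\kappa_1\delta\bigr],
\end{align*}
where (a) follows from \eqref{logs}, \eqref{c1} and \eqref{c2}. Rearranging proves the lemma.
\end{IEEEproof}

\subsection*{Step 5: Sparse sets and the end of the proof}
\noindent Let $\pi$ be a distribution on $\mathcal S_1$, and let $\pi'$ be its image under $P_{S_2|S_1}$. By the rank assumption, $\|\pi'-P_{S_2}\|_1$ is at least a positive constant times $\|\pi-P_{S_1}\|_1$. Bound $D(\pi'\|P_{S_2})$ from below by Pinsker's inequality, and $D(\pi\|P_{S_1})$ from above by a multiple of the $\chi^2$ divergence. This gives $\tau\in(0,1]$ with $\tau D(\pi\|P_{S_1})\le D(\pi'\|P_{S_2})$ for all $\pi$. By averaging,
\begin{equation}\label{rev}
\tau I(Q;S_1)\le I(Q;S_2)\qquad\text{for every Markov chain }Q-S_1-S_2 .
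\end{equation}

Let $\ell=\lceil m/\tau\rceil$. Color the $N$ coordinates independently and uniformly with $\ell$ colors, independently of all other variables. Let $J_k$ be the set of coordinates whose color is among the first $k$, and put $F(k)=\E I_{J_k}$. Any other $k$ colors give the same expectation.

Let $E_i=A_i$ if $i\in J_m$, and let $E_i$ be an erasure symbol otherwise. Put $Q_i=(U,E^{i-1},B_{i+1}^N)$. The pair $(E^{i-1},B_{i+1}^N)$ is independent of $(E_i,B_i)$, and $Q_i-A_i-(E_i,B_i)$ is a Markov chain. So by \eqref{rev},
\[
I(U;E^i,B_{i+1}^N)-I(U;E^{i-1},B_i^N)=I(Q_i;E_i)-I(Q_i;B_i)=\frac m\ell\,I(Q_i;A_i)-I(Q_i;B_i)\le0 .
\]
Summing over $i$ gives
\[
F(m)\le I(U;E^N)\le I(U;B).
\]

For $m<k\le\ell$, apply Lemma \ref{l4} to $J_k$, with $D_1,\dots,D_m$ the first $m$ color classes. Taking expectations over the coloring gives
\[
\Bigl(\frac2r-1\Bigr)F(k)\le4\kappa_1\delta+2m\bigl(F(k-1)+1\bigr).
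\]
Here $r<2$, and $r$, $m$, $\ell$ and $\kappa_1$ do not depend on $N$. After $\ell-m$ iterations we obtain
\[
I(U;W)=F(\ell)\le\kappa_2\bigl(\delta+I(U;B)+1\bigr)
\]
for a constant $\kappa_2$. Adding $H(U|W)\le\kappa_1\delta$ proves \eqref{key} with $\kappa=\kappa_1+\kappa_2$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.
\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 2, 2000.
\bibitem{KDW} A. Khisti, S. Diggavi and G. Wornell, ``Secret-key generation using correlated sources and channels,'' arXiv:0906.1835, 2009.
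\bibitem{BPS} G. Bassi, P. Piantanida and S. Shamai, ``Secret key generation over noisy channels with correlated sources,'' arXiv:1609.08330, 2016.
\bibitem{SSA} S. Salimi, M. Salmasizadeh and M. R. Aref, ``Rate regions of secret key sharing in a new source model,'' \emph{IET Communications}, vol. 5, no. 4, 2011.
\bibitem{ZLLS} H. Zhang, Y. Liang, L. Lai and S. Shamai, ``Multi-key generation over a cellular model with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 6, 2017.
\bibitem{Zhou} L. Zhou, ``Multiple private key generation for continuous memoryless sources with a helper,'' arXiv:2009.02852, 2020.
\bibitem{SS} S. Salimi and M. Skoglund, ``Secret key agreement using correlated sources over the generalized multiple access channel,'' arXiv:1204.2922, 2012.
\bibitem{YN} C. Ye and P. Narayan, ``Secret key and private key constructions for simple multiterminal source models,'' arXiv:1008.2122, 2010.
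\bibitem{CKVZ} C. Chan, N. Kashyap, P. K. Vippathalla and Q. Zhou, ``One-shot perfect secret key agreement for finite linear sources,'' arXiv:1901.05817, 2019.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
\bibitem{BKM} A. Bhangale, S. Khot and D. Minzer, ``On approximability of satisfiable $k$-CSPs: I,'' in \emph{Proc. ACM STOC}, 2022.
\bibitem{Minzer} D. Minzer, ``The lens of abelian embeddings,'' arXiv:2602.22183, 2026.
\bibitem{Gowers} W. T. Gowers, ``Quasirandom groups,'' \emph{Combin. Probab. Comput.}, vol. 17, no. 3, 2008.
\bibitem{EKLM} D. Ellis, G. Kindler, N. Lifshitz and D. Minzer, ``Product mixing in compact Lie groups,'' in \emph{Proc. ACM STOC}, 2024.
\bibitem{GV} W. T. Gowers and E. Viola, ``Interleaved group products,'' \emph{SIAM J. Comput.}, vol. 48, no. 2, 2019.
\bibitem{DV} H. Derksen and E. Viola, ``Boosting uniformity in quasirandom groups: Fast and simple,'' in \emph{Proc. IEEE FOCS}, 2024.
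\bibitem{LCV} J. Liu, P. Cuff and S. Verd\'u, ``Secret key generation with one communicator and a one-shot converse via hypercontractivity,'' arXiv:1504.05526, 2015.
\bibitem{Nair} C. Nair, ``Capacity regions of two new classes of two-receiver broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 6, 1973.
\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, 1995.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, no. 6, 1976.
\bibitem{AGKN} V. Anantharam, A. Gohari, S. Kamath and C. Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.
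\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
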